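# Monotone Investments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koolen and De Rooij showed that their price-switched strategies for two assets are *monotone*: additional price fluctuations never reduce the final capital. We determine, for any number of assets, which switching strategies and which rebalancing rules have this property. A strategy that holds one asset at a time is never hurt by a closed price loop if and only if it always holds the best position it can afford under one fixed ranking. A rule that rebalances within a no-trade region is never hurt if and only if it is the relative entropy projection onto an acute simplex. If straight price paths must be the worst, the only switching strategies left are those of Koolen and De Rooij, on a single pair of assets. The only symmetric rebalancing rule left is the tracking algorithm of Herbster and Warmuth.

## 1 Introduction

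*Investor* divides one unit of capital over $K\ge2$ assets and may trade at any time. *Nature* sets the prices. Her play is a continuous function $\Lambda:[0,T]\to\mathbb R^K$ that records their logarithms. The *payoff* $S{*}\Lambda$ of a strategy $S$ is the logarithm of its final capital.

For $K=2$, Koolen and De Rooij [9] introduced *price-switched* strategies, which move all capital to the other asset whenever the exchange rate has improved by a preset amount. Their analysis rests on one property. If $\Lambda'$ arises from $\Lambda$ by removing fluctuations, then

$$S{*}\Lambda'\;\le\;S{*}\Lambda. \tag{1}$$

So the payoff on any simplified model of the prices is a lower bound on the real payoff, and nobody can harm Investor by moving prices back and forth. We ask which strategies satisfy (1), and what becomes of it with more than two assets.

In higher dimension, removing a fluctuation can mean two things. We call $S$ *monotone* if (1) holds whenever a closed loop is erased from $\Lambda$. We call it *strongly monotone* if (1) holds whenever any stretch of $\Lambda$ is replaced by a straight segment.

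We settle both versions for two basic kinds of strategy. A *switching strategy* holds one asset at a time and may use the entire history. A *rebalancing rule* keeps its portfolio weights $w$ in a region $U$ and trades only when it must. Table 1 gives the answers. In it, a simplex $U=\{w: g_a\cdot w\ge0,\ a=1,\dots,K\}$ is called *acute* if

$$\sum_i w_i\,g_{a,i}\,g_{b,i}\;\le\;0\qquad\text{for all } w\in U \text{ and } a\ne b. \tag{2}$$

Table 1: The classification (Theorems 1 and 2, Corollary 1).

| | Monotone | Strongly monotone |
|---|---|---|
| Switching | best affordable position in a fixed ranking | price-switched, on one pair of assets |
| Rebalancing | relative entropy projection onto an acute simplex | the same, with $U=\{w\ge Cw\}$ for a matrix $C\ge0$ |
| Rebalancing, symmetric $U$ | a common floor or a common cap on the weights | a common floor |

For $K=2$ every interval is acute, so the restriction on $U$ only appears with a third asset. It cannot be avoided by allowing an additive constant in (1): projection onto any other convex region can lose arbitrarily much to inserted loops.

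*Example 1.* Take three assets with equal initial weights. Whenever one holding is about to become worth more than twice another, swap just enough of the first for the second. Measure logarithms in units of $(\ln2)/24$, and let $\Lambda'$ be the polygon

$$0\;\to\;(12,0,-15)\;\to\;(1,-24,-2).$$

The logarithms of the numbers of shares change by $(-1,0,2)$, and the final capital is $5/6\approx0.833$. Now let $\Lambda$ first run through the loop $0\to(15,-18,0)\to0$. The loop changes these logarithms by $(-3,6,0)$ and earns $3.5\%$. No further trade occurs, and the final capital is $(2\cdot2^{-1/12}+2^{-3/4})/3\approx0.827$. A profitable loop has left Investor poorer. ◊

**Applications and Related Work.**

*Two-Way Trading.* Theorem 2 of [9] proves (1) for price-switched strategies. The achievable guarantees are characterised in [3] for one sale and in [10] for one upcrossing. We are not aware of an earlier converse to (1), even for two assets.

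*Prediction with Expert Advice.* If $-\Lambda_i$ is the cumulative log loss of expert $i$, then not trading is Bayesian updating. Herbster and Warmuth [6] track a changing expert by projecting the posterior onto $\{w: w_i\ge\epsilon\text{ for all }i\}$; see [13] for later developments. We derive this algorithm from (1). Neither relative entropy nor the shape of the region is assumed.

*Volatility Harvesting.* Pal and Wong [12] consider portfolios that are functions of the current market weights. They show that those which never trail the market over a cycle are Fernholz's functionally generated portfolios [4]. A loop leaves such a portfolio unchanged, so a profitable loop cannot hurt it later. For rules that trade only when they must, Example 1 shows that it can.

*Automated Market Makers.* Under continuous arbitrage, an equally weighted geometric mean market maker with a swap fee [11] is the rule of Example 1, with the fee determining the ratio. Its region has $K(K-1)$ facets. By Theorem 2 it is monotone only for $K=2$.

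*Sources of Ideas.* Theorem 1 resembles revealed preference theory [7], with monotonicity replacing the consistency axiom. The least action principle of Section 4.3 is familiar for reflection in an orthant [5, 1]. Acute simplices and cones also occur in Coxeter's work on reflection groups [2] and in Isac and Németh's on order-preserving Euclidean projections [8].

**Outline.** Section 2 defines the game. Section 3 classifies switching strategies and Section 4 rebalancing rules. Section 5 shows that strong monotonicity is compatible with efficiently tracking the best asset.

## 2 Setting

We describe the moves of both players and then define monotonicity. Exponentials, logarithms, inequalities and the product $\circ$ act on vectors coordinatewise. We write $e_i$ for the unit vectors and $\mathbf 1$ for their sum.

### 2.1 Nature's Play

A *play* is a continuous $\Lambda:[0,T]\to\mathbb R^K$ with $T\ge 0$ and $\Lambda(0)=0$. The prices are $p=e^\Lambda$. A *continuation* $\sigma$ of a play $\gamma$ is a continuous path that starts where $\gamma$ ends. We write $\gamma\sigma$ for the concatenation and $\sigma^{-1}$ for the reversed path.

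A *shortcut* replaces a stretch of $\Lambda$ by its *chord*, the path of any duration that is linear in $\Lambda$ and has the same endpoints. If the endpoints coincide the duration may be zero, and we have *erased a loop*.

Following [9], a play $\Lambda'$ on $[0,T']$ is a *regularisation* of $\Lambda$ if $\Lambda'(t)=\Lambda(f(t))$ for a nondecreasing $f$ with $f(T')=T$. Erasing loops produces regularisations.

### 2.2 Investor's Strategies

A *strategy* assigns to each play the vector $h\in[0,\infty)^K$ of shares held at its end. Along a fixed play, $h(t)$ denotes the shares after $[0,t]$. We require that $h(t)$ is right-continuous and of bounded variation, that $h(0)\cdot\mathbf 1=1$, and that trades are self-financing: $p\cdot dh=0$. The capital is $W=h\cdot p$, the weights are $w=(h\circ p)/W$, and $S{*}\Lambda=\ln W(T)$.

**Switching Strategies.** A *position* is a vector $Ne_i$ with $N>0$. A *switching strategy* always holds a position and switches finitely often on each play. In particular, every continuation begins with a stretch that contains no switch.

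A switching strategy is *ranked* if there is a totally ordered set of positions such that $h(t)$ is always the highest-ranked member $v$ with $v\cdot p(t)\le W(t)$. It is *price-switched* if it alternates between two fixed assets, making its $n$th switch when the asset it holds has gained $\delta_n\in(0,\infty]$ in logprice on the other since it was bought.

*Example 2.* The ranking $e_1\prec2e_2\prec6e_3$ buys two shares of asset 2 when it can, and later six shares of asset 3. If the latter become affordable first, it skips asset 2. Without this skip it would not be monotone: a loop could lead Investor into asset 3, whose price then collapses. ◊

**Rebalancing Rules.** A *region* $U$ is a compact, path-connected set of strictly positive probability vectors that is the closure of its interior. Interior and boundary are relative to the hyperplane $w\cdot\mathbf 1=1$. A *rebalancing rule* on $U$ is a strategy with three properties.

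1. The shares $h(t)$ are continuous, and $w(t)\in U$.
2. If keeping $h(s)$ keeps the weights in $U$ throughout $[s,t]$, then $h$ is constant on $[s,t]$.
3. The response to a continuation depends on the past only through the current shares and prices.

Nothing is assumed about the direction of the trades.

### 2.3 Monotonicity

A strategy is *monotone* if erasing a loop never increases its payoff. It is *strongly monotone* if no shortcut does. The second property implies the first, and both are preserved by mixing.

Fix a strategy, and let $\gamma$ and $\gamma'$ end at the same prices. We say that $\gamma$ *dominates* $\gamma'$ if $S{*}\gamma\sigma\ge S{*}\gamma'\sigma$ for all $\sigma$. They are *equivalent* if $\gamma\sigma$ and $\gamma'\sigma$ lead to the same shares for all $\sigma$. Under a monotone strategy, a play dominates every play obtained from it by erasing loops. A continuation is *quiet* if no trade occurs on it, endpoint included.

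## 3 Switching Strategies

Section 3.1 shows that ranked strategies are monotone. For the converse, Section 3.2 shows that a monotone strategy forgets quiet stretches, and Section 3.3 shows that it waits for one of a few fixed offers. Section 3.4 assembles the offers into a ranking.

### 3.1 Rankings Are Monotone

**Lemma 1.** *A ranked strategy satisfies (1) for every regularisation $\Lambda'$ of $\Lambda$.*

*Proof.* Let $h$ and $h'$ be the shares on $\Lambda$ and $\Lambda'$. Rank never decreases along a play, since the old position is affordable at each switch. We show $h(f(t))\succeq h'(t)$ by induction over the switches of $h'$. This holds at $t=0$.

Suppose $h'$ switches from $u$ to $v$ at time $t$ and prices $p$. Positions above $u$ were unaffordable just before $t$, so by continuity they are worth at least $u\cdot p=v\cdot p$. As $h(f(t))\succeq u$, the position $v$ is affordable on $\Lambda$ at time $f(t)$. Hence $h(f(t))\succeq v$.

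Finally, $h(T)$ either equals $h'(T')$ or outranks it. In the latter case it is unaffordable on $\Lambda'$, and so worth more. □

### 3.2 Ties

In Lemmas 2–6 we fix a monotone switching strategy.

**Lemma 2 (Ties).** *If $\gamma$ dominates $\gamma'$ and their final capitals are equal, they are equivalent.*

*Proof.* Otherwise, stop a continuation $\sigma$ at the first time the positions differ. The capitals are still equ, so the assets held are different. Lower the price of the asset held after $\gamma\sigma$, for so short a time that neither play sees a switch. This contradicts domination. □

Now fix a play $\gamma$ that ends with position $u=Ne_i$. Its *quiet set* $R$ consists of the final prices of its quiet continuations.

**Lemma 3 (Return).** *Let $\sigma$ be a quiet continuation ending at $r$. Then $\sigma\sigma^{-1}$ is quiet, and $\gamma\tau$ dominates $\gamma\sigma$ for every continuation $\tau$ ending at $r$. In particular, either $\gamma\tau$ has capital greater than $u\cdot r$, or it is equivalent to $\gamma\sigma$ and holds $u$.*

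*Proof.* Suppose a first switch occurs on the way back, at the point $\sigma(s)$. Erasing the loop since time $s$ gives a play with the same capital and a different position, contradicting Lemma 2.

So $\sigma\sigma^{-1}$ is quiet, and $\gamma\sigma\sigma^{-1}$ is equivalent to $\gamma$ by Lemma 2. Thus $\gamma\tau$ is equivalent to $\gamma\sigma\sigma^{-1}\tau$. Erasing the loop $\sigma^{-1}\tau$ from the latter gives $\gamma\sigma$. □

Consequently no first switch happens in $R$. A continuation is quiet exactly as long as it stays in $R$, and quiet continuations with the same endpoint are equivalent.

### 3.3 Offers

**Lemma 4 (Offers).** *There are $N_j\in(0,\infty]$ such that*

$$R=\{p: Np_i<N_jp_j\text{ for all }j\ne i\}.$$

*The positions that can result from the next switch are exactly the $N_je_j$ with $N_j<\infty$. We call these the* offers *of $\gamma$.*

*Proof.* Use the coordinates $x_j=\Lambda_i-\Lambda_j$ for $j\ne i$. Suppose a continuation makes its first switch at its endpoint $q$, into a position $v$ in asset $j$. Any further continuation keeps $v$ for a while. By Lemma 3, every point of $R$ visited in that while has $v\cdot p>u\cdot p$, that is, $x_j<x_j(q)$. This has two consequences.

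(A) Shortly before the switch we had $x_j<x_j(q)$, as retracing the path shows.

(B) A path from $q$ on which $x_j$ is constant avoids $R$ for a while.

By (A), a path from a point of $R$ on which no coordinate increases is quiet. So membership of $R$ depends on $x$ alone, and $R$ is closed downwards. Also by (A), raising $x_j$ alone can only cause a switch into asset $j$.

Suppose that raising $x_j$ alone causes a first switch at $q$. Obtain $q_s$ from $q$ by lowering all other coordinates by $s\ge0$. We claim that no $q_s$ lies in $R$.

Otherwise let $s_0=\inf\{s:q_s\in R\}$, so that $q_s\in R$ for all $s>s_0$. Then $q_{s_0}\notin R$. For $s_0=0$ this is because a first switch happens at $q$. For $s_0>0$ it is because a path from a point of $R$ stays in $R$ for a while. However, lowering $x_j$ from $q_{s_0}$ gives points of $R$, by downward closure. So raising $x_j$ causes a switch into $j$ at $q_{s_0}$, which contradicts (B). This proves the claim, and downward closure gives $R\subseteq\{x_j<x_j(q)\}$.

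Let $\theta_j=\sup_Rx_j$. This is not attained, again because paths stay in $R$ for a while. Any $x$ with $x_j<\theta_j$ for all $j$ is reached from a point of $R$ by raising one coordinate at a time. By the previous paragraph no switch occurs on the way. So $R$ has the stated form, with $N_j=Ne^{\theta_j}$.

Raising $x_j$ alone to a finite $\theta_j$ produces $N_je_j$. Conversely, a first switch into $j$ must occur at $x_j=\theta_j$, or else lowering the other coordinates would contradict (B). □

**Lemma 5 (Later Positions).** *After a switch out of $u$, every later position in an asset $k\ne i$ has at least $N_k$ shares. Every later position in asset $i$ has more than $N$ shares.*

*Proof.* Suppose a continuation ends with $N'e_i$. Lowering $p_i$ is quiet and eventually leads into $R$. So $N'\ge N$ by Lemma 3.

Next suppose a continuation ends with $N'e_k$, where $N'<N_k$. Its offer in asset $i$, if any, has at least $N$ shares by the first case. Choose prices with $N'p_k<Np_i<N_kp_k$ and all other assets very expensive. These lie both in $R$ and in the quiet set of the extended play. Moving there quietly contradicts Lemma 3.

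Finally, consider the play that ends at the first switch out of $u$. Its final prices lie in its own quiet set, so its offer in asset $i$, if any, has more than $N$ shares. Apply the second case to that play. □

### 3.4 Recovering the Ranking

Two plays are in the same *state* if they have equivalent quiet continuations. By Lemma 3 they then have the same position and quiet set, and their quiet continuations to any common point are equivalent. So this is an equivalence relation. Write $s\to s'$ if the next switch can lead from state $s$ to state $s'$.

**Lemma 6 (Confluence).** *If $s\to s'$ and $s\to s''$ with $s'\ne s''$, then $s'\to s''$ or $s''\to s'$.*

*Proof.* Let $\gamma$ be in state $s$. Let $\tau'$ and $\tau''$ be arbitrary continuations that end holding offers $v'$ and $v''$ of $\gamma$, possibly the same one. We claim: if $v''$ is not an offer of $\gamma\tau'$ and $v'$ is not an offer of $\gamma\tau''$, then these two plays are in the same state.

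Choose prices $q$ with $u\cdot q=v'\cdot q=v''\cdot q$ and all other assets very expensive. By Lemma 5 and the assumption, $q$ lies in the quiet sets of both $\gamma\tau'$ and $\gamma\tau''$. These sets are open. They therefore contain a short segment that starts at some $r\in R$ and stays in $R$ until it reaches $q$.

Extend each of $\gamma$, $\gamma\tau'$ and $\gamma\tau''$ quietly to $r$, and then along the segment. By Lemma 3 the last two extensions dominate the first. All three have capital $u\cdot q$, so they are equivalent by Lemma 2. This proves the claim.

Taking $v'=v''$, all continuations of $\gamma$ that end holding a given offer are in the same state. So $s'$ and $s''$ hold different offers. By the claim, one of them, say $s'$, has the position of the other as an offer. Accepting it must lead to $s''$. □

**Theorem 1 (Switching).** *A switching strategy is monotone if and only if it is ranked. It is strongly monotone if and only if it is price-switched.*

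*Proof.* Ranked strategies are monotone by Lemma 1. Conversely, take a monotone strategy. We show that of any two states, one is reachable from the other.

Consider chains $s\to a_1\to\dots\to a_n$ and $s\to b_1\to\dots\to b_m$, and use induction on $n+m$. If $n=0$ or $m=0$ we are done. Otherwise, by Lemma 6, we may assume that $a_1=b_1$ or $a_1\to b_1$. Then $a_1$ reaches $a_n$ and $b_m$ by chains of smaller total length. All states are reached from the initial one, so all are comparable.

By Lemma 5, no chain returns to a position it has left. So distinct states have distinct positions, and reachability orders these positions totally. By Lemmas 4 and 5, all positions above the current one are unaffordable. Hence the strategy is ranked.

Now let the strategy be strongly monotone. Suppose some state has two offers $v\prec v'$, in assets $j$ and $k$. In the coordinates of Lemma 4, let

- $r$ have $(x_j,x_k)=(\theta_j-1,\theta_k-\varepsilon)$, and
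- $q$ have $(x_j,x_k)=(M,\theta_k+1)$,

with the other coordinates fixed below their thresholds. Move quietly to $r$, and go on to $q$ by raising first $x_j$ and then $x_k$. For large $M$ this ends with position $v$. For $\varepsilon$ small given $M$, the chord from $r$ to $q$ switches into $v'$ first. It therefore ends with a position above $v$, which is worth more than $v$ at $q$. This contradicts strong monotonicity.

So each state has at most one offer. By Lemma 5 at most two assets are ever held, and by Lemma 4 the strategy is price-switched.

Conversely, a price-switched strategy depends only on a scalar path $\Lambda_i-\Lambda_j$. A shortcut of a continuous scalar path is a regularisation of it, through first passage times. So [9, Theorem 2], or Lemma 1, gives strong monotonicity. □

## 4 Rebalancing Rules

Section 4.1 shows that monotonicity fixes the direction of the trades, and Section 4.2 that it fixes the shape of the region. Section 4.3 constructs the rule on an acute simplex. Section 4.4 states the classification.

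### 4.1 Trades Are Projections

A *normal* at $w\in U$ is a nonzero $g\in\mathbb R^K$ with $g\cdot w=0$ and $g\cdot u\ge0$ for all $u\in U$. Along a play, write $d\ln h=g\,d\mu$, where $\mu$ is the total variation of $\ln h$ and $|g|=1$.

A *projection rule* is a rebalancing rule on a convex region for which $g(t)$ is a normal at $w(t)$ for $\mu$-almost every $t$. This is the continuous-time form of relative entropy projection; compare (7) below.

Let $Q(h)$ be the set of prices at which $h$ has weights in $U$. It is path-connected, and it is convex if $U$ is. Paths in $Q(h)$ are quiet.

**Lemma 7.** *Every monotone rebalancing rule is a projection rule.*

*Proof.* Fix a play, times $s<t$ and prices $q\in Q(h(s))\cap Q(h(t))$. Follow the play until $s$ and move quietly to $q$. Then append a loop: return quietly to $p(s)$, follow the original stretch $[s,t]$, and move quietly to $q$. By property 3 the loop ends with shares $h(t)$. So

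$$h(t)\cdot q\ge h(s)\cdot q. \tag{3}$$

By Lebesgue differentiation, for $\mu$-almost every $s$ we have $(h(t)-h(s))/\mu([s,t])\to h(s)\circ g(s)$ as $t\downarrow s$. Given $u$ in the interior of $U$, choose $q$ with $h(s)\circ q=u$. Then (3) applies for $t$ near $s$ and gives $g(s)\cdot u\ge0$. Self-financing gives $g(s)\cdot w(s)=0$. So $g(s)$ is a normal.

It remains to prove convexity. Move the weights quietly to a boundary point $b$. Continue along an arbitrarily short path that would take them out of $U$. Trading must start on this path, so there are unit normals at points arbitrarily close to $b$, and hence at $b$. A closed set with nonempty interior that has a supporting hyperplane at each boundary point is convex. □

### 4.2 The Region Is an Acute Simplex

Write $\langle g,g'\rangle_w=\sum_iw_ig_ig_i'$. A boundary point $b$ of a convex region is *smooth* if it has only one unit normal, which we denote by $g_b$.

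**Lemma 8 (Harmful Loops).** *Let $S$ be a projection rule. Suppose there are smooth points $a,b$ with $g_a\ne g_b$ and $\langle g_a,g_b\rangle_b>0$. Then for each $M$ there are plays with $S{*}\Lambda\le S{*}\Lambda'-M$, where $\Lambda'$ arises from $\Lambda$ by erasing finitely many loops.*

*Proof.* Let $x=\ln h+\Lambda$, so that $w\propto e^x$. Asymptotic notation refers to $\eta\downarrow0$.

*A small push.* Unit normals near $b$ are close to $g_b$. Separating a point from the interior of $U$ by such a normal shows that

$$g_b\cdot w\le o(\eta)\quad\text{if } |w-b|=O(\eta)\text{ and } w\notin\operatorname{int}U. \tag{4}$$

Put $\kappa(v)=\langle v,g_b\rangle_b/\langle g_b,g_b\rangle_b$. Suppose that $x=\ln b+\eta v+o(\eta)$, up to a multiple of $\mathbf 1$. Let $\Lambda$ move linearly by $-c\eta g_b$, where $c>\kappa(v)\ge0$. We claim that

$$\ln h\ \text{ changes by }\ (c-\kappa(v))\,\eta g_b+o(\eta). \tag{5}$$

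As long as the amount traded satisfies $\mu\le2c\eta$, the weights are within $O(\eta)$ of $b$, and all trades have direction $g_b+o(1)$. After a move by $-sg_b$ we then have

$$g_b\cdot w=\langle g_b,g_b\rangle_b\,\big(\kappa(v)\eta-s+\mu\big)+o(\eta).$$

By (4), this is $o(\eta)$ whenever the rule trades. So $\mu\le(c-\kappa(v))\eta+o(\eta)$ throughout, and the proviso never fails. Since $g_b\cdot w\ge0$ at the end, the reverse inequality holds there too. This proves (5). The same estimate holds at $a$.

*Two copies.* We run two copies of $S$ at the same prices. One, with shares $h$, also sees inserted loops. The other, with shares $h'$, does not. Let $\rho=\ln(W/W')$. It suffices to show that, for one small $\eta$, Nature can always lower $\rho$ by a fixed amount.

Let $\kappa=\kappa(g_a)>0$. Since $g_b$ is not a normal at $a$, we have $g_b\cdot a>0$. So some interior point $u$ near $a$ has $(g_a-\kappa g_b)\cdot u<0$.

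*Case 1: $|w-w'|\le\eta^2$.* Keep $\rho$ at its current value, and let $\delta=\ln h-\ln h'-\rho\mathbf 1$, which is $O(\eta^2)$. Nature makes four moves. The common quiet moves exist because $Q(h)\cap Q(h')$ is convex.

1. She moves quietly to prices with $w'=u$.
2. She inserts a loop: move $w$ quietly to $a$, push by $-\eta g_a$, and return quietly. By (5) at $a$, now $\delta=\eta g_a+o(\eta)$.
3. She moves to prices with $x'=\ln b+\eta g_b$, which by (4) can be done quietly for both copies. She then pushes by $-(\kappa+2)\eta g_b$. Apply (5) with $v=g_b$ and with $v=g_b+g_a$. This gives $\delta=\eta(g_a-\kappa g_b)+o(\eta)$.
4. She moves quietly back to $w'=u$.

The log ratio of the capitals has changed by $\ln(u\cdot e^\delta)=\eta\,(g_a-\kappa g_b)\cdot u+o(\eta)$. All estimates are uniform in the history. So for small fixed $\eta$ the change is below a negative constant.

*Case 2: $|w-w'|>\eta^2$.* Nature moves $\Lambda$ at unit speed in the direction $w'-w$. Measure time from the start of this move. The slope $d\rho/dt=(w-w')\cdot d\Lambda/dt$ starts below $-\eta^2$. Trades are normal, so $w(0)\cdot\ln h(t)$ is nondecreasing. Therefore

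$$\mathrm{KL}\big(w(0)\,\|\,w(t)\big)\le\ln\frac{W(t)}{W(0)}-w(0)\cdot\big(\Lambda(t)-\Lambda(0)\big)\le2t,$$

and likewise for $w'$. By Pinsker's inequality, the slope stays below $-\eta^2/2$ for a time that depends only on $\eta$. □

**Lemma 9.** *Let $U$ be a convex region with $\langle g_a,g_b\rangle_b\le0$ for all smooth points $a,b$ with $g_a\ne g_b$. Then $U$ is an acute simplex.*

*Proof.* For such points, $|g_a-g_b|^2\ge\langle g_a-g_b,g_a-g_b\rangle_b\ge\min_ib_i$. This is bounded away from zero, so smooth points have only finitely many different unit normals. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at smooth points [14, Theorem 18.8]. Hence $U$ is a polytope.

From now on, let $a$ and $b$ index its facets $F_a$, with normals $g_a$. By continuity,

$$\langle g_a,g_b\rangle_w\le0\qquad\text{for } a\ne b\text{ and } w\in F_a\cup F_b. \tag{6}$$

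Suppose there are more than $K$ facets. Their normals are then linearly dependent, and all are positive on the interior of $U$. So there are disjoint nonempty sets $A,B$ and positive coefficients with

$$g:=\sum_{a\in A}\alpha_ag_a=\sum_{b\in B}\beta_bg_b\ne0.$$

Each facet $c$ is missing from one of these sums. So $\langle g_c,g\rangle_w\le0$ on $F_c$.

Let $w^*$ minimise $g\cdot w$ over $U$. By Farkas' lemma, $g-(g\cdot w^*)\mathbf 1$ is a nonnegative combination of the normals of facets through $w^*$. Hence

$$\operatorname{Var}_{w^*}(g)=\langle g-(g\cdot w^*)\mathbf 1,\,g\rangle_{w^*}\le0.$$

As $w^*$ is strictly positive, $g$ is a multiple of $\mathbf 1$.

For $a\in A$ and $w\in F_a$ it follows that $0=\langle g_a,g\rangle_w=\sum_{b\in B}\beta_b\langle g_a,g_b\rangle_w$. By (6) every term vanishes. Since $F_a$ spans the hyperplane orthogonal to $g_a$, the vector $g_a\circ g_b$ is a multiple of $g_a$. By symmetry it is a multiple of $g_b$, so it is zero. Then $g\circ g=\sum\alpha_a\beta_b\,g_a\circ g_b=0$, a contradiction.

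So $U$ has $K$ facets and is a simplex. Each vertex lies in $F_a\cup F_b$, so (6) extends by linearity to (2). □

### 4.3 Least Action

Let $U$ be an acute simplex. Scale its normals to be the barycentric coordinates. They then form a basis of $\mathbb R^K$ with $\sum_ag_a=\mathbf 1$. For $y\in\mathbb R^K$ define

$$x(y)=\sum_ay_ag_a,\qquad \Phi(y)=\ln\sum_ie^{x_i(y)},\qquad w(y)=e^{x(y)-\Phi(y)\mathbf 1}.$$

The function $\Phi$ is convex. Its partial derivatives are $\partial_a\Phi=g_a\cdot w$, and they sum to one. Let

$$E=\{y:w(y)\in U\}=\{y:\nabla\Phi(y)\ge0\}.$$

This set is the closure of its interior, and it is invariant under adding multiples of $\mathbf 1$. The Hessian $H$ of $\Phi$ has entries $\operatorname{Cov}_w(g_a,g_b)$, so its kernel is spanned by $\mathbf 1$. By (2), its off-diagonal entries are nonpositive on $E$.

**Lemma 10.** *For each $y$, the set $\{m\in E:m\ge y\}$ has a least element $P(y)$. If $P_a(y)>y_a$ then $\partial_a\Phi(P(y))=0$.*

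*Proof.* Let $w^*$ maximise $w\cdot(x(y)-\ln w)$ over $U$, with value $c$. This is the relative entropy projection of $w(y)$ onto $U$. The optimality conditions give $\lambda\ge0$ with

$$x(y+\lambda)=\ln w^*+c\mathbf 1,\qquad \lambda_a\,g_a\cdot w^*=0. \tag{7}$$

Put $P(y)=y+\lambda$. Then $P(y)\in E$, the second claim holds, and $P$ fixes $E$. By strong concavity $w^*$ is Lipschitz in $y$. So is $c$, and hence so is $P$. It remains to show that $P$ preserves order.

Let $m(s)=P(y+su)$ with $u\ge0$. At a point of differentiability let $d=m'(s)$, and let $H$ be the Hessian at $m(s)$. Suppose $d_a<0$. Then $m_a(s)>y_a+su_a$, since equality would force $d_a=u_a$. So $\partial_a\Phi(m)$ vanishes near $s$, and $(Hd)_a=0$.

Write $d=d^++d^-$ with $d^-=\min(d,0)$. The signs of the off-diagonal entries give

$$0=d^-\cdot Hd\;\ge\; d^-\cdot Hd^-.$$

So $d^-$ is a multiple of $\mathbf 1$. The partial derivatives of $\Phi$ cannot all vanish, so $d^-=0$. Thus $m$ is nondecreasing. □

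Fix initial weights $w_0\in U$ and a play $\Lambda$. Define $z(t)$ by $x(z(t))=\ln w_0+\Lambda(t)$. Call $\ell:[0,T]\to[0,\infty)^K$ *admissible* if it is nondecreasing and $z(t)+\ell(t)\in E$ for all $t$. It need not be continuous.

**Lemma 11 (Least Action).** *There is a least admissible $\ell$. The shares $h=w_0\circ e^{x(\ell)}$ define the unique projection rule on $U$ with initial weights $w_0$. Its payoff is*

$$\Phi\big(z(T)+\ell(T)\big)\;=\;\min_{\tilde\ell\text{ admissible}}\Phi\big(z(T)+\tilde\ell(T)\big). \tag{8}$$

*Proof. Existence.* Above any point, $E$ contains a ball of a fixed radius. Since $z$ is uniformly continuous, a function that is admissible on $[0,t]$ therefore has a piecewise constant admissible extension to $[0,T]$.

Let $\ell$ be the pointwise infimum of all admissible functions. By Lemma 10, $E$ is closed under infima, so $\ell$ is admissible. By the extension property, $\ell(0)=0$ and $\ell(t)$ depends only on the play up to $t$. Minimality also gives properties 2 and 3 of a rebalancing rule. Equation (8) follows because $\Phi$ is convex and $\nabla\Phi\ge0$ on $E$.

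*Continuity.* As $E$ is closed, replacing $\ell(t)$ by $\ell(t-)$ keeps $\ell$ admissible. So $\ell$ is left-continuous. Next, there are interior points $m\ge z(t)+\ell(t)$ of $E$ arbitrarily close to $z(t)+\ell(t)$. The constant $m-z(t)$ is admissible for a while after $t$, so $\ell$ is right-continuous.

*Trades.* Suppose $\partial_a\Phi>0$ along $y=z+\ell$ on $[s,t]$. For small $\varepsilon$, it remains positive at $y-\varepsilon'e_a$ for all $\varepsilon'\in[0,\varepsilon]$. The point $P(y-\varepsilon'e_a)$ lies between $y-\varepsilon'e_a$ and $y$. By the second claim of Lemma 10 it equals the former, which is thus in $E$.

So we may replace $\ell_a$ by $\max\{\ell_a(s),\ell_a-\varepsilon\}$ on $[s,t]$. By minimality, $\ell_a$ is constant there. Hence $\ell_a$ increases only when $g_a\cdot w=0$, and the trades are normal and self-financing.

*Uniqueness.* Any projection rule has shares $w_0\circ e^{x(\tilde\ell)}$ for a continuous admissible $\tilde\ell$, where $\tilde\ell_a$ increases only when $\partial_a\Phi(z+\tilde\ell)=0$. Let $d=\tilde\ell-\ell\ge0$. Suppose $d$ vanishes on $[0,t_0]$ but on no longer interval $[0,t_1]$.

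Let $H$ be the Hessian at time $t_0$, and pick $c$ with $\partial_c\Phi>0$ there. Then $d_c=0$ on $[t_0,t_1]$ for $t_1$ near $t_0$. Deleting row and column $c$ from $H$ leaves a positive definite matrix with nonpositive off-diagonal entries. Such a matrix has a nonnegative inverse. So there is $v$ with $v_c=0$, and with $v_a>0$ and $(Hv)_a=1$ for $a\ne c$.

Let $\xi>0$ be the maximum of $d_a(t)/v_a$ over $a\ne c$ and $t\le t_1$. Take the earliest $t$, and an index $a$, that attain it. Then $\tilde\ell_a$ increases just before $t$, so $\partial_a\Phi(z+\tilde\ell)=0$ at $t$. On the other hand $d(t)\le\xi v$, with equality in coordinate $a$. So, as $t_1\downarrow t_0$,

$$\partial_a\Phi(z+\tilde\ell)-\partial_a\Phi(z+\ell)=(Hd)_a+o(\xi)\ge\xi-o(\xi)>0.$$

This contradicts $z+\ell\in E$. □

### 4.4 The Classification

**Theorem 2 (Rebalancing).** *Fix a region $U$ and initial weights in $U$.*

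1. *A monotone rebalancing rule on $U$ exists if and only if $U$ is an acute simplex. It is then the unique projection rule, and it satisfies (1) for every regularisation.*
2. *This rule is strongly monotone if and only if $U=\{w:w_i\ge\sum_{j\ne i}C_{ij}w_j\text{ for all }i\}$ for some $C_{ij}\ge0$.*
3. *For a projection rule on a convex region that is not an acute simplex, erasing loops can increase the payoff by an arbitrarily large amount.*

*Proof.* Lemmas 8 and 9 give part 3. With Lemmas 7 and 11 they give necessity and uniqueness in part 1.

For sufficiency, let $\ell$ be least for $\Lambda$, and let $\Lambda'(t)=\Lambda(f(t))$. Then $t\mapsto\ell(f(t))$ is admissible for $\Lambda'$ and ends at $\ell(T)$. So (8) gives (1).

Now suppose $U$ has the form in part 2. Its constraints read $x_i\ge\ln\sum_jC_{ij}e^{x_j}$, so $E$ is convex. Interpolating $\ell$ linearly along a chord therefore keeps it admissible. So (8) gives strong monotonicity.

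Conversely, suppose the normal $g$ of some facet has two positive entries. Take $b$ in the relative interior of that facet. Take $d\ne0$ supported on those two coordinates with $\langle g,d\rangle_b=0$. The function $s\mapsto\sum_ig_ib_ie^{sd_i}$ is strictly convex, with value and slope zero at $s=0$. So for small $s>0$, and then small $\eta>0$, both points $x=\ln b\pm sd-\eta g$ give interior weights, while their midpoint gives weights outside $U$.

There is a quiet path between these two points, but its chord forces a trade. At the end of the quiet path all partial derivatives of $\Phi$ are positive. By convexity, the increase of $\ell$ on the chord strictly increases the payoff. This violates strong monotonicity.

So each of the $K$ normals has exactly one positive entry. Each asset must occur as such an entry, or else its weight could be lowered to zero within $U$. This gives the stated form. □

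**Corollary 1 (Symmetric Rules).** *Let $U$ be invariant under permutations of the assets. A monotone rebalancing rule on $U$ exists if and only if $U$ is given by*

- *a floor, $w_i\ge\epsilon$ for all $i$, with $0<\epsilon<1/K$, or*
- *a cap, $w_i\le c$ for all $i$, with $1/K<c<1/(K-1)$.*

*It is strongly monotone exactly when $U$ is given by a floor.*

*Proof.* If $U$ is a simplex, each normal is nonconstant and has at most $K$ distinct rearrangements. So $K-1$ of its entries are equal, and $U$ is given by a floor or a cap. The stated ranges are those for which this is a region.

For floors, the sum in (2) is a positive multiple of $\epsilon-w_a-w_b$, which is negative. For caps it is a positive multiple of $c-w_a-w_b$, which is negative because $w_a+w_b\ge1-(K-2)c>c$.

The normal $e_a-\epsilon\mathbf 1$ of a floor has one positive entry. The normal $c\mathbf 1-e_a$ of a cap has $K-1$, and for $K=2$ caps are floors. □

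## 5 Payoff Bound and Implementation

By Theorem 1, mixing strongly monotone switching strategies cannot track three assets. Let three assets take turns to rise by $\Delta$ in logprice, for $m$ turns in all, with $m$ divisible by three. Hindsight earns $m\Delta$. A strategy confined to two assets earns at most $2m\Delta/3$, and so does any mixture of such strategies.

Floor rules do track, by the relative entropy argument of [6]. We include it to show that a time-independent bound like that of [9] is compatible with strong monotonicity for every $K$.

Let $S_n$ be the rule with floor $e^{-n}/K$ and equal initial weights. Let $\pi$ give $S_n$ a fraction $1/(n(n+1))$ of the capital, for $n\ge1$. On any one play only finitely many $S_n$ trade.

**Corollary 2 (Payoff Bound).** *The strategy $\pi$ is strongly monotone. Let $V$ be the payoff of holding one asset on each of $m$ consecutive intervals covering $[0,T]$, all chosen in hindsight. Put $G=\big(V-\frac1K\sum_i\Lambda_i(T)\big)_+$ and $\lambda=\ln(1+G/m)$. Then*

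$$\pi{*}\Lambda\;\ge\;V-m(\ln K+\lambda+2)-2\ln(\lambda+2).$$

*Proof.* Strong monotonicity follows from Corollary 1. The region of $S_n$ contains $v=(1-e^{-n})e_i+e^{-n}\mathbf 1/K$. So $v\cdot\ln h=\ln W+v\cdot(\ln w-\Lambda)$ is nondecreasing. As the weights lie in $[e^{-n}/K,1]$,

$$\ln W(t)-\ln W(s)\ge v\cdot\big(\Lambda(t)-\Lambda(s)\big)-n-\ln K.$$

Summing over the intervals gives $S_n{*}\Lambda\ge V-e^{-n}G-m(n+\ln K)$. Take $n=\lfloor\lambda\rfloor+1$, so that $e^{-n}G\le m$, and subtract $\ln(n(n+1))$. □

On the play above, the shortfall of $\pi$ is $O(m\ln(2+\Delta))$ instead of $m\Delta/3$.

**Daily Prices.** Suppose prices are announced once a day, and join them by chords. For a floor rule $E$ is convex, so each day updates $y=z+\ell$ to $P(y+\Delta z)$. This is a Bayesian update followed by one projection, which takes $O(K)$ time and space [6].

By (7), $\Phi(P(y))=c\le\Phi(y)$ for every $y$. So the new shares are affordable at the closing prices. An Investor who trades only once a day therefore earns at least the payoff of the rule on the polygon. By strong monotonicity, he also earns at least its payoff on the polygon through any subsequence of the days with the same endpoints.

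## 6 Conclusion

Koolen and De Rooij used monotonicity as a step in an analysis. We have shown that it determines the algorithm. It forces a switching strategy to follow a fixed ranking, and a rebalancing rule to project in relative entropy onto an acute simplex. In its strong form it confines switching to two assets, and it singles out the floor rule among all symmetric ways to rebalance.

The classification does not cover strategies that combine fractional holdings with further memory, such as mixtures. It also excludes regions in which a weight can vanish. Describing the monotone strategies in that generality remains open.
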